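# Approximation by Ridge Functions with an Arbitrary Set of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a univariate space that approximates the unit ball of $H^s$ in $L_2$ with error $O(n^{-s})$. Petrushev proved that ridge functions with profiles in $X$, and with directions at the nodes of a special cubature formula, provide approximation order $s+(d-1)/2$ on the ball of $\mathbf R^d$. He asked which sets of directions have this property. We give a sharp form of his theorem for every nonempty set $\Omega$ of directions. Let $M$ be the least degree $m\ge1$ of a homogeneous polynomial whose maximum modulus is $1$ on the sphere and at most $m/n$ on $\Omega$. For $0<\lambda\le s+(d-1)/2$, the $L_2$ error on the unit ball of $H^\lambda$ is $O(M^{-\lambda})$. For splines with equally spaced knots we prove the matching lower bound, again for every $\Omega$. Hence Petrushev's rate holds for all admissible $X$ if and only if $\Omega\cup(-\Omega)$ has covering radius $O(1/n)$. For these splines, that is, for Heaviside and ReLU$^k$ networks with equally spaced thresholds, we also compute the exact orders for directions in a cap and for random directions.

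**Key words.** ridge functions, neural networks, order of approximation, Remez inequality

**AMS subject classifications.** 41A15, 41A25, 41A30, 41A63

## 1. Introduction

Let $B$ be the unit ball of $\mathbf R^d$, $d\ge2$, let $S$ be the unit sphere, and let $I:=[-1,1]$. A finite-dimensional space $X$ of functions on $I$ and a nonempty set $\Omega\subset S$ generate the space of ridge sums
$$Y(X,\Omega):=\operatorname{span}\{r(\omega\cdot x):\ r\in X,\ \omega\in\Omega\}.$$
We study how its approximation power depends on $\Omega$. Write $H^a$ for the $L_2$ Sobolev space of order $a$, and put
$$\mathcal E_{\lambda,\beta}(X,\Omega):=\sup_{\|f\|_{H^\lambda(B)}\le1}\ \inf_{R\in Y(X,\Omega)}\|f-R\|_{H^\beta(B)}.$$
Our assumption on $X\subset H^\beta(I)$ is the Jackson estimate
$$\inf_{r\in X}\|g-r\|_{H^\beta(I)}\le c_0n^{\beta-s}\|g\|_{H^s(I)},\qquad g\in H^s(I),\tag{1.1}$$
where $0\le\beta<s$ and $n$ is a positive integer.

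Petrushev [P, Theorem 8.2] constructed sets $\Omega_n$ of $O(n^{d-1})$ cubature nodes for which (1.1), with $\beta=0$, implies
$$\mathcal E_{\lambda,0}(X,\Omega_n)\le cn^{-\lambda},\qquad \lambda=s+\tfrac{d-1}2.\tag{1.2}$$
The case $d=2$ is in [DOP]. The introduction of [P] raises the problem of describing all sets $\Omega_n$ that give (1.2).

We solve this problem and determine what replaces (1.2) for every other set. Let $\mathcal F_m$ be the space of real homogeneous polynomials of degree $m$, restricted to $S$. Define
$$\eta_m(\Omega):=\min\Big\{\sup_\Omega|P|:\ P\in\mathcal F_m,\ \max_S|P|=1\Big\}$$
and
$$M(\Omega,n):=\min\{m\ge1:\ \eta_m(\Omega)\le m/n\}.\tag{1.3}$$
Clearly $M(\Omega,n)\le n$. Theorem 4.1 shows that (1.1) implies, for every $\Omega$,
$$\mathcal E_{\lambda,\beta}(X,\Omega)\le cM(\Omega,n)^{\beta-\lambda},\qquad \beta\le\lambda\le s+\tfrac{d-1}2.\tag{1.4}$$

There is no set $\Omega$ for which (1.1) guarantees a better order. To see this, consider the splines of degree $k\ge0$ with equally spaced knots,
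$$\Sigma_{n,k}:=\operatorname{span}\{(t-\nu/n)_+^k:\ -n-k\le\nu<n\},\qquad t_+^0:=\chi_{[0,\infty)}(t).$$
They satisfy (1.1) for $\beta\le k$ and $\beta<s\le k+1$, by [Sc, Chapter 6] and interpolation. The elements of $Y(\Sigma_{n,k},\Omega)$ are the outputs of a network with one hidden layer, activation $t_+^k$, weights in $\Omega$, and thresholds $\nu/n$. Theorem 5.1 gives
$$\mathcal E_{\lambda,\beta}(\Sigma_{n,k},\Omega)\asymp M(\Omega,n)^{\beta-\lambda},\qquad 0\le\beta\le k,\quad \beta\le\lambda\le k+\tfrac{d+1}2.\tag{1.5}$$
The constants are independent of $n$ and $\Omega$. The set may be infinite or arbitrarily clustered, and the output coefficients are unrestricted.

Section 6 derives three consequences, stated here for $\beta=0$.

- Estimate (1.2) holds for all $X$ satisfying (1.1) if and only if $\Omega_n\cup(-\Omega_n)$ has covering radius $O(1/n)$.
- If $\Omega$ is a fixed cap smaller than a hemisphere, the order in (1.5) is $(\log n)^{-\lambda}$.
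- For $n^{d-1}$ independent uniform directions, with probability tending to one, the order in (1.5) is
$$\Big(\frac{(\log n)^{1/(d-1)}}{n\log\log n}\Big)^{\lambda}.$$

The closest earlier result is due to Li, Mao, and Xu [LMX2], who extend (1.2) to all quasi-uniform sets of directions. The sufficiency of the covering condition is essentially contained in their theorem. For ReLU$^k$ networks, [LMX1] proves upper bounds in terms of the covering radius of the hidden parameters. The paper [LMX3] proves lower bounds for targets of supercritical smoothness, in terms of the number and separation of the neurons. Optimal rates for particular smooth activations, with directions from cubature formulas, are obtained in [FW] and [BD].

Our contributions are the estimate (1.4) for arbitrary sets and its sharpness for each set, which includes the necessity of the covering condition. The covering radius alone cannot give (1.4): for a fixed cap it does not even tend to zero.

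When the profiles are unrestricted, the homogeneous polynomials that vanish on $\Omega$ are known to govern both density (Vostrecov and Kreines; see [LP]) and the rate of approximation (Kroó [Kr]). Definition (1.3) is a version of that idea at resolution $1/n$.

Our upper bound follows the scheme of [P], with cubature replaced by a sampling inequality valid on any finite set. The lower bound needs a different construction. From a polynomial that is merely small on $\Omega$, we build a function exactly orthogonal to $Y(\Sigma_{n,k},\Omega)$ by adding corrections at all dyadic frequencies above $n$.

All our norms are based on $L_2$. The lower bound concerns equally spaced knots common to all directions. Other particular spaces $X$, such as polynomials, can do better than (1.4).

Section 2 recalls the ridge decomposition of $L_2(B)$, and section 3 treats discrete norms. The upper and lower estimates are proved in sections 4 and 5. Section 6 contains the applications. Two auxiliary proofs are in the appendix.

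The letter $c$ denotes positive constants that may change from line to line. They may depend on $d,s,k,\beta,\lambda,c_0$, but not on $n$, $\Omega$, or $f$ unless we say so. Distances on $S$ are geodesic.

## 2. Gegenbauer polynomials and the decomposition of $L_2(B)$

For $\alpha>0$, let $p_j^\alpha$ be the orthonormal polynomials for the weight $(1-t^2)^{\alpha-1/2}$ on $I$. We use two classical estimates [Sz, Theorems 7.32.2 and 8.21.13]:
$$|\sin^\alpha\theta\ p_j^\alpha(\cos\theta)|\le c(\alpha),\qquad 0\le\theta\le\pi,\tag{2.1}$$
and, uniformly for $1/j\le\theta\le\pi/2$,
$$\sin^\alpha\theta\ p_j^\alpha(\cos\theta)=\sqrt{\tfrac2\pi}\,\cos\big((j+\alpha)\theta-\tfrac{\alpha\pi}2\big)+O\Big(\frac1{j\sin\theta}\Big).\tag{2.2}$$

Give $B$ and $S$ their uniform probability measures. For each $\omega\in S$, the variable $\omega\cdot x$ then has density $w(t)=c_d(1-t^2)^{(d-1)/2}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(B)$, $L_2(S)$, or $L_2(I,w)$, according to the domain of the functions.

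Let $U_j$ be the positive multiple of $p_j^{d/2}$ with $\|U_j\|=1$, so that $U_j(1)\asymp(1+j)^{d/2}$. Put
$$\hat g(j):=\langle g,U_j\rangle,\qquad \kappa_j:=U_j/U_j(1),\qquad D_j:=\dim\mathcal F_j\asymp(1+j)^{d-1}.$$
Note that $\mathcal F_j\subset\mathcal F_{j+2}$. Let $Q_j$ be the orthogonal projector of $L_2(B)$ onto the polynomials of degree at most $j$ that are orthogonal to all polynomials of lower degree. Finally, set
$$A_jf(\xi):=\langle f,U_j(\xi\cdot\bullet)\rangle,\qquad\xi\in S.$$

The following is [P, Theorem 3.1] and its proof, including identities (3.10) and (3.17) there, in our normalization. For $d=2$ see [LS] and [DOP].

**Proposition 2.1.**

(a) *The map $f\mapsto(A_jf)_{j\ge0}$ is a bijection of $L_2(B)$ onto the sequences $A_j\in\mathcal F_j$ with $\sum D_j\|A_j\|^2<\infty$. Moreover, $\|Q_jf\|^2=D_j\|A_jf\|^2$.*

(b) *The reproducing kernel of $\mathcal F_j$ is $D_j\kappa_j(\xi\cdot\omega)$. In particular, $|\kappa_j|\le1$ on $I$ and $\|\kappa_j(\omega\cdot\bullet)\|^2_{L_2(S)}=1/D_j$.*

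(c) *If $f(x)=g(\omega\cdot x)$ with $g\in L_2(I,w)$, then $A_jf(\xi)=\hat g(j)\kappa_j(\omega\cdot\xi)$.*

Expanding $g$ in the $U_j$ also gives, for every $f\in L_2(B)$ and $\omega\in S$,
$$\langle f,g(\omega\cdot\bullet)\rangle=\sum_{j\ge0}\hat g(j)A_jf(\omega).\tag{2.3}$$

For functions $f$ on $B$ and $g$ on $I$, define
$$\|f\|_{(a)}^2:=\sum_j(1+j)^{2a}\|Q_jf\|^2,\qquad \|g\|_{(a)}^2:=\sum_j(1+j)^{2a}\hat g(j)^2.$$
The next comparison is standard (compare [P, sections 5 and 8]). A proof is in the appendix.

**Lemma 2.2.** *For $a\ge0$ and $0<\rho<1$, with $c=c(d,a,\rho)$,*
$$c^{-1}\|f\|_{H^a(\rho B)}\le\|f\|_{(a)}\le c\|f\|_{H^a(B)}.$$
*The same inequalities hold with $I$ in place of $B$.*

## 3. Discrete norms on an arbitrary set of directions

**Lemma 3.1.**

(a) *$\eta_{m+1}(\Omega)\le\eta_m(\Omega)$, and $\eta_{qm}(\Omega)\le\eta_m(\Omega)^q$ for $q=1,2,\dots$.*

(b) *If every point of $\Omega$ is at distance at most $\delta$ from $\Omega'$, then $\eta_m(\Omega')\ge\eta_m(\Omega)-m\delta$.*

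*Proof.* Let $P$ be extremal for $\eta_m(\Omega)$, with $|P(\xi)|=1$. The polynomials $(\xi\cdot\bullet)P$ and $P^q$ prove (a). By Bernstein's inequality on great circles, every $P\in\mathcal F_m$ with $\max_S|P|=1$ is Lipschitz with constant $m$. This proves (b). $\square$

The quantity $\eta_m$ is defined by uniform norms. At the price of doubling the degree, it controls $L_2$ norms with no further loss.

**Lemma 3.2.** *If $\Omega$ is finite, $j\le\ell$, and $P\in\mathcal F_j$, then*
$$\sum_{\omega\in\Omega}P(\omega)^2\ge\eta_{2\ell}(\Omega)^2D_\ell\|P\|^2.$$

*Proof.* For $\xi\in S$, the function $P\,\kappa_\ell(\xi\cdot\bullet)$ belongs to $\mathcal F_{j+\ell}$ and equals $P(\xi)$ at $\xi$. Since $\eta_{j+\ell}\ge\eta_{2\ell}$,
$$\eta_{2\ell}(\Omega)^2P(\xi)^2\le\sum_{\omega\in\Omega}P(\omega)^2\kappa_\ell(\xi\cdot\omega)^2.$$
Integrate in $\xi$ and use Proposition 2.1(b). $\square$

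The opposite estimate is a known inequality of large sieve type; compare [P, Lemma 4.3].

**Lemma 3.3.** *If the points of $\Omega$ are $\delta$-separated and $P\in\mathcal F_j$, then*
$$\sum_{\omega\in\Omega}P(\omega)^2\le c\,(j+\lceil1/\delta\rceil)^{d-1}\|P\|^2.$$

*Proof.* Let $l:=j+\lceil1/\delta\rceil$. The reproducing property in $\mathcal F_{j+l}$ gives
$$P(\omega)^2\le D_{j+l}\|P\,\kappa_l(\omega\cdot\bullet)\|^2.$$
It therefore suffices to show that $\sum_\omega\kappa_l(\omega\cdot\xi)^2\le c$ for all $\xi\in S$. By (2.1) and $|\kappa_l|\le1$, we have $\kappa_l(\cos\theta)^2\le c(1+l\sin\theta)^{-d}$. At most $c(1+i)^{d-2}$ points of $\Omega$ have distance from $\{\xi,-\xi\}$ in $[i/l,(i+1)/l]$. Summation over $i\ge0$ completes the proof. $\square$

## 4. Approximation by ridge functions

**Theorem 4.1.** *Let $0\le\beta<s$ and $\beta\le\lambda\le s+(d-1)/2$, and let $X$ satisfy (1.1). Then, for every nonempty $\Omega\subset S$,*
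$$\mathcal E_{\lambda,\beta}(X,\Omega)\le cM(\Omega,n)^{\beta-\lambda},$$
*where $c$ depends only on $d,s,\beta,\lambda,c_0$.*

As in [DOP] and [P, Lemma 7.1], we remove the low frequencies from the univariate errors by a lemma of Kashin.

**Lemma 4.2.** *Let $Z$ be a closed subspace and $V$ a finite-dimensional subspace of a Hilbert space. Suppose $\operatorname{dist}(p,Z)\le\|p\|/2$ for all $p\in V$. Then for each $p\in V$ there is $r\in Z$ with $p-r\perp V$ and $\|p-r\|\le3\operatorname{dist}(p,Z)$.*

*Proof.* Let $\Pi$ and $T$ be the orthogonal projectors onto $Z$ and $V$. On $V$, the operator $T\Pi$ differs from the identity by at most $1/2$ in norm. Hence there is $z\in V$ with $T\Pi z=T(p-\Pi p)$ and $\|z\|\le2\|p-\Pi p\|$. Take $r:=\Pi(p+z)$. $\square$

*Proof of Theorem 4.1.* Write $M:=M(\Omega,n)$. If $M$ is below a fixed constant, the approximant $R=0$ suffices. We therefore assume that $M$, and hence $n$, is large.

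After a dilation, $f$ is given on $\frac12B$, and $X$ satisfies (1.1) on $J:=\frac12I$. Extend $f$ to $B$ with comparable $H^\lambda$ norm. By Lemma 2.2 we may normalize so that $\|f\|_{(\lambda)}\le1$.

*Step 1: univariate approximation.* In the Hilbert space of functions on $I$ with norm $\|\cdot\|_{(\beta)}$, the subspace $Z:=\{r:\ r|_J\in X\}$ is closed. Given a polynomial $p$, approximate it on $J$ by (1.1), and extend the error to a function $e$ on $I$ with comparable $H^\beta$ norm. Then $p-e\in Z$, so Lemma 2.2 gives
$$\operatorname{dist}(p,Z)\le c_1n^{\beta-s}\|p\|_{(s)}.$$

Fix $\delta\in(0,1]$ with $c_1\delta^{s-\beta}\le1/2$, and let $n':=\lfloor\delta n\rfloor$. Polynomials of degree less than $n'$ satisfy $\|p\|_{(s)}\le(\delta n)^{s-\beta}\|p\|_{(\beta)}$, so Lemma 4.2 applies to them. For each such $p$ we obtain $r\in Z$ such that $e:=p-r$ satisfies
$$\hat e(j)=0\quad(j<n'),\qquad \|e\|_{(\beta)}\le cn^{\beta-s}\|p\|_{(s)}.\tag{4.1}$$

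*Step 2: choice of the degree and the directions.* Put
$$q:=\Big\lceil\frac1{s-\beta}\Big\rceil,\qquad \ell:=\min\Big\{n'-1,\Big\lfloor\frac{M-1}{2q}\Big\rfloor\Big\},\qquad\eta:=\eta_{2\ell}(\Omega).$$
Since $M\le n$, we have $\ell\asymp M$. By Lemma 3.1(a) and the minimality of $M$,
$$\eta^q\ge\eta_{2q\ell}(\Omega)\ge\eta_{M-1}(\Omega)>\frac{M-1}n\ge\frac{2\ell}n.$$
Consequently,
$$\eta\ge2\ell/n\qquad\text{and}\qquad\eta\ge(\ell/n)^{s-\beta}.\tag{4.2}$$
Let $\Omega'$ be a maximal $1/(2n)$-separated subset of $\Omega$. Lemma 3.1(b) gives $\eta_{2\ell}(\Omega')\ge\eta-\ell/n\ge\eta/2$. In the rest of the proof, $\omega$ runs over $\Omega'$.

*Step 3: representation of the polynomial part.* Fix $j\le\ell$, and equip $\mathcal F_j$ with the norm of $\ell_2(\Omega')$. By Lemma 3.2, the functional $P\mapsto D_j\langle A_jf,P\rangle$ has norm at most $2\eta^{-1}D_\ell^{-1/2}D_j\|A_jf\|$. It can therefore be written as $P\mapsto\sum_\omega a_{j,\omega}P(\omega)$, where
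$$\sum_\omega a_{j,\omega}^2\le\frac{4D_j}{\eta^2D_\ell}\|Q_jf\|^2.$$
Taking $P=\kappa_j(\xi\cdot\bullet)$ gives $A_jf(\xi)=\sum_\omega a_{j,\omega}\kappa_j(\xi\cdot\omega)$. Set $p_\omega:=\sum_{j\le\ell}a_{j,\omega}U_j$. By Proposition 2.1,
$$f_\ell(x):=\sum_{j\le\ell}Q_jf(x)=\sum_\omega p_\omega(\omega\cdot x).$$
Since $2s+d-1\ge2\lambda$,
$$\sum_\omega\|p_\omega\|_{(s)}^2\le\frac{c}{\eta^2\ell^{d-1}}\sum_{j\le\ell}(1+j)^{2s+d-1}\|Q_jf\|^2\le c\eta^{-2}\ell^{2s-2\lambda}.\tag{4.3}$$

*Step 4: summation of the errors.* Apply Step 1 to each $p_\omega$, obtaining $r_\omega\in Z$ and $e_\omega=p_\omega-r_\omega$. Let
$$R(x):=\sum_\omega r_\omega(\omega\cdot x),\qquad F:=f_\ell-R.$$
Then $A_jF=\sum_\omega\hat e_\omega(j)\kappa_j(\omega\cdot\bullet)$, which vanishes for $j<n'$. For $j\ge n'$, we have $j+2n\le cj$, so Proposition 2.1(b) and Lemma 3.3 yield
$$D_j\|A_jF\|^2=\sum_\omega\hat e_\omega(j)A_jF(\omega)\le c\Big(\sum_\omega\hat e_\omega(j)^2\Big)^{1/2}D_j^{1/2}\|A_jF\|.$$
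Thus $\|Q_jF\|^2\le c\sum_\omega\hat e_\omega(j)^2$ for all $j$. Using (4.1), (4.3), and (4.2) in turn,
$$\|F\|_{(\beta)}^2\le c\sum_\omega\|e_\omega\|_{(\beta)}^2\le cn^{2\beta-2s}\eta^{-2}\ell^{2s-2\lambda}\le c\ell^{2\beta-2\lambda}.$$

Also $\|f-f_\ell\|_{(\beta)}\le\ell^{\beta-\lambda}$. Lemma 2.2 now gives $\|f-R\|_{H^\beta(\frac12B)}\le cM^{\beta-\lambda}$. On $\frac12B$ only the restrictions $r_\omega|_J\in X$ enter $R$, so the theorem follows. $\square$

## 5. The lower estimate for splines

**Theorem 5.1.** *Let $k\ge0$ be an integer, $0\le\beta\le k$, and $\lambda\ge\beta$. For every $n\ge1$ and every nonempty $\Omega\subset S$,*
$$\mathcal E_{\lambda,\beta}(\Sigma_{n,k},\Omega)\ge cM(\Omega,n)^{\beta-\lambda},$$
*where $c>0$ depends only on $d,k,\beta,\lambda$. In particular, (1.5) holds.*

We need only one property of splines. A given even Gegenbauer coefficient of a spline can be recovered from any sufficiently high dyadic block of its coefficients, at a cost polynomial in the ratio of the frequencies. The proof is in the appendix.

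**Lemma 5.2.** *There is $C_0=C_0(d,k)$ with the following property. If $\mu>k$ is even and $L\ge C_0n$ is a multiple of $4$, then there is $u\in\operatorname{span}\{U_j:\ j\text{ even},\ L<j<2L\}$ such that*
$$\langle u,r\rangle=\hat r(\mu)\quad\text{for all }r\in\Sigma_{n,k},\qquad\|u\|\le c(L/\mu)^{k+1}.$$

*Proof of Theorem 5.1.* Let $m:=M(\Omega,n)$ and $\varepsilon:=m/n\le1$. Choose $P\in\mathcal F_m$ and $\xi_0\in S$ with
$$\max_S|P|=|P(\xi_0)|=1,\qquad|P|\le\varepsilon\ \text{ on }\Omega.$$
Let $q$ be the least even integer greater than $k+(d+1)/2$. Put
$$\mu:=(q+2)m,\qquad K:=\kappa_{2m}(\xi_0\cdot\bullet)\in\mathcal F_{2m}.$$

*Step 1: an expansion of $P^q$ on $\Omega$.* Fix an even $\psi\in C_c^\infty(\mathbf R)$ with $\psi(z)=z^q$ for $|z|\le1$. The function $\psi_\varepsilon(z):=\varepsilon^q\psi(z/\varepsilon)$ satisfies $|\psi_\varepsilon|\le c\varepsilon^q$ and $|\psi_\varepsilon^{(q)}|\le c$. By Jackson's theorem there are even polynomials $g_i$, $i\ge0$, of degree at most $2^{i+1}/\varepsilon$, with
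$$\max_I|\psi_\varepsilon-g_i|\le c(\varepsilon2^{-i})^q.$$
When $2^{i+1}/\varepsilon<q+1$, one can take $g_i=0$.

Set $G_0:=g_0\circ P$ and $G_i:=(g_i-g_{i-1})\circ P$ for $i\ge1$. Each $G_i$ is an even polynomial of degree at most $2^{i+1}n$. Since $\psi_\varepsilon\circ P=P^q$ on $\Omega$,
$$\max_S|G_i|\le c(\varepsilon2^{-i})^q,\qquad\sum_{i\ge0}G_i=P^q\ \text{ on }\Omega.\tag{5.1}$$
Moreover, $KG_i\in\mathcal F_j$ for every even $j\ge2^{i+2}n$.

*Step 2: a function orthogonal to $Y(\Sigma_{n,k},\Omega)$.* Let $C_1\ge\max\{C_0,q+2\}$ be a multiple of $4$, to be fixed in Step 3. Until then, the constants $c$ do not depend on $C_1$. Put $L_i:=2^iC_1n$, and let $u_i$ be given by Lemma 5.2 for $\mu$ and $L_i$.

The intervals $(L_i,2L_i)$ are disjoint and lie above $\mu$. Define $\varphi$ by
$$A_\mu\varphi:=KP^q,\qquad A_j\varphi:=-\hat u_i(j)KG_i\quad(L_i<j<2L_i),$$
and $A_j\varphi:=0$ for all other $j$. Each $A_j\varphi$ lies in $\mathcal F_j$. We have $\|K\|^2=1/D_{2m}$, $L_i/m=C_12^i/\varepsilon$, and $2q>d+2k+1$. Therefore
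$$\begin{aligned}\sum_jD_j\|A_j\varphi\|^2&\le\frac{D_\mu}{D_{2m}}+\sum_i\frac{D_{2L_i}}{D_{2m}}\|u_i\|^2\max_S|G_i|^2\\&\le c+c\sum_i\Big(\frac{C_12^i}\varepsilon\Big)^{d+2k+1}\Big(\frac\varepsilon{2^i}\Big)^{2q}\le cC_1^{d+2k+1}.\end{aligned}\tag{5.2}$$
By Proposition 2.1(a), $\varphi\in L_2(B)$ exists, and (5.2) bounds $\|\varphi\|^2$.

For $g\in L_2(I,w)$ and $\omega\in S$, identity (2.3) reads
$$\langle\varphi,g(\omega\cdot\bullet)\rangle=K(\omega)\Big(\hat g(\mu)P(\omega)^q-\sum_iG_i(\omega)\langle u_i,g\rangle\Big).\tag{5.3}$$
If $g\in\Sigma_{n,k}$, then $\langle u_i,g\rangle=\hat g(\mu)$ for all $i$. If in addition $\omega\in\Omega$, the right side vanishes by (5.1). Thus $\varphi\perp Y(\Sigma_{n,k},\Omega)$.

*Step 3: the function to be approximated.* By (2.1), $w(t)U_\mu(t)^2\le c(1-t^2)^{-1/2}$. Hence there is $\chi\in C_c^\infty(-1,1)$, depending only on $d$, such that $g:=\chi U_\mu$ satisfies $\hat g(\mu)\ge1/2$. Applying Lemma 2.2 first to $U_\mu$ and then to $g$, we get
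$$\|g\|_{H^a(I)}+\|g\|_{(a)}\le c(a)m^a,\qquad a\ge0.$$
Since $q\ge k+2$, it follows that
$$|\langle u_i,g\rangle|\le\|u_i\|L_i^{-q}\|g\|_{(q)}\le c(L_i/m)^{k+1-q}\le c/C_1.$$

Let $f(x):=g(\xi_0\cdot x)$, so that $\|f\|_{H^\lambda(B)}\le cm^\lambda$. As $K(\xi_0)=P(\xi_0)^q=1$, relations (5.3) and (5.1) give $\langle\varphi,f\rangle\ge1/2-c/C_1$. Fix $C_1=C_1(d,k)$ so that this is at least $1/4$.

Finally, $Q_j\varphi=0$ for $j<\mu$. Hence, for every $R\in Y(\Sigma_{n,k},\Omega)$,
$$\tfrac14\le\langle\varphi,f-R\rangle\le\|\varphi\|\,\mu^{-\beta}\|f-R\|_{(\beta)}\le cm^{-\beta}\|f-R\|_{H^\beta(B)}.$$
Dividing by $\|f\|_{H^\lambda(B)}$ proves the lower bound. Together with Theorem 4.1 for $s=k+1$, it gives (1.5). $\square$

**Remark 5.3.** For $s=k+1$, the range of $\lambda$ in Theorem 4.1 cannot be enlarged. Fix an even $\mu>k$, and take $u$ from Lemma 5.2 with $L\ge\mu$ and $L\asymp n$. Define $\varphi$ by the constants $A_\mu\varphi:=1$ and $A_j\varphi:=-\hat u(j)$ for $j\ne\mu$. Then $\varphi\perp Y(\Sigma_{n,k},S)$, $\langle\varphi,U_\mu(x_1)\rangle=1$, and $\|\varphi\|\le cn^{k+(d+1)/2}$. So the fixed polynomial $U_\mu(x_1)$ has $L_2$ error at least $cn^{-k-(d+1)/2}$, even when all directions are allowed. For quasi-uniform parameters this saturation order appears in [LMX3].

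## 6. Examples and further remarks

By Theorems 4.1 and 5.1, it remains only to estimate $M(\Omega,n)$. We begin with the covering radius
$$h(\Omega):=\max_{\xi\in S}\operatorname{dist}\big(\xi,\Omega\cup(-\Omega)\big).$$

**Proposition 6.1.** *With $h=h(\Omega)$,*
$$\frac n{1+nh}\le M(\Omega,n)\le c\,\frac{\log(1+nh)}h,$$
*where the last quotient means $n$ if $h=0$.*

*Proof.* Replacing $\Omega$ by $\Omega\cup(-\Omega)$ does not change $\eta_m$, and $\eta_m(S)=1$. So Lemma 3.1(b) gives $M/n\ge\eta_M(\Omega)\ge1-Mh$, which is the first inequality.

The second is clear if $h=0$, and also if $h=\pi/2$, where $M=1$. Otherwise choose $\xi$ with $|\xi\cdot\omega|\le\cos h$ on $\Omega$. Let $T_m$ be the Chebyshev polynomial. Then $T_m(\xi\cdot\bullet/\cos h)\in\mathcal F_m$ is bounded by $1$ on $\Omega$. Its value at $\xi$ is at least $\cosh mh$, because $1/\cos h\ge\cosh h$. Hence $\eta_m(\Omega)\le1/\cosh mh$.

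For $m=M-1$ this gives $m\cosh mh\le n$, and so
$$e^{mh}-1\le2mh\cosh mh\le2nh.$$
Thus $M\le1+h^{-1}\log(1+2nh)\le ch^{-1}\log(1+nh)$. $\square$

We can now answer the question in [P].

**Corollary 6.2.** *Fix $s>0$, an integer $k\ge0$, and $0<\lambda\le k+(d+1)/2$. For nonempty sets $\Omega_n\subset S$, the following are equivalent.*

(i) *$h(\Omega_n)=O(1/n)$.*

(ii) *Estimate (1.2) holds for every sequence of spaces $X_n$ of dimension $O(n)$ satisfying (1.1) with $\beta=0$ and a fixed $c_0$.*

(iii) *$\mathcal E_{\lambda,0}(\Sigma_{n,k},\Omega_n)=O(n^{-\lambda})$.*

*Proof.* By Proposition 6.1, (i) is equivalent to $M(\Omega_n,n)\asymp n$. This implies (ii) and (iii) by Theorem 4.1. Conversely, (iii) implies it by Theorem 5.1. So does (ii), applied to splines of degree $\lceil s\rceil$. $\square$

No bound on $\#\Omega_n$ is assumed here. A hole much wider than $1/n$ cannot be compensated by any number of directions elsewhere.

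The next examples use the Remez inequality of Brudnyi and Ganzburg [BG]. If $V\subset\mathbf R^p$ is a convex body, $E\subset V$ has positive measure, and $T$ is a polynomial of degree at most $l$, then
$$\sup_V|T|\le\big(4p|V|/|E|\big)^l\sup_E|T|.\tag{6.1}$$

**Corollary 6.3.** *If $\Omega$ has positive surface measure and $h(\Omega)>0$, then $M(\Omega,n)\asymp\log n$ for $n\ge2$, with constants depending on $\Omega$.*

*Proof.* Proposition 6.1 gives the upper bound. Applying (6.1) to $V=B$ and $E=\{t\omega:\ 0\le t\le1,\ \omega\in\Omega\}$ gives $\eta_m(\Omega)\ge b^{-m}$ for some $b>1$. Hence $Mb^M\ge n$. $\square$

This logarithmic rate parallels the exponential ill-conditioning of limited angle tomography [Da].

**Theorem 6.4.** *Let $\Omega$ consist of $N$ independent uniform points of $S$, and put $h_N:=(N^{-1}\log N)^{1/(d-1)}$. With probability tending to one as $N\to\infty$, simultaneously for all $n\ge1$,*
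$$M(\Omega,n)\asymp\min\Big\{N^{1/(d-1)},\ \frac{\log(1+nh_N)}{h_N}\Big\}.$$
*The constants depend only on $d$.*

*Proof. Upper bound.* If $D_m>N$, a nonzero element of $\mathcal F_m$ vanishes on $\Omega$. Hence $M\le cN^{1/(d-1)}$.

For the other bound, it suffices by Proposition 6.1 to show $h(\Omega)\ge ah_N$ for some $a=a(d)>0$. This is well known (compare [RS]), and we recall the argument. For small $a$ there are at least $cN/\log N$ disjoint antipodal pairs of caps of radius $ah_N$, each pair of probability $p\le(\log N)/(4N)$. Let $W$ be the number of pairs that miss $\Omega$. Then $\mathbf EW\ge cN^{1/2}/\log N$. Also $\operatorname{Var}W\le\mathbf EW$, since $(1-2p)^N\le(1-p)^{2N}$. Thus $W>0$ with probability tending to one.

*Lower bound.* We combine a local Remez inequality with a Taylor expansion, in the spirit of [Ko]. Let $\rho:=Ah_N$, where $A=A(d)$ is a large constant, and let $l_0:=\lfloor(\log N)^{1/(d-1)}\rfloor$. For large $N$ we have $\rho\le1$, and $S$ is covered by at most $N$ caps of the form
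$$\{(\zeta+y)/|\zeta+y|:\ y\perp\zeta,\ |y|\le\rho\},\qquad\zeta\in S.$$

Conditional on falling in a given cap, the sample points are independent, and the density of $y$ is comparable to the uniform density on $\{|y|\le\rho\}$. By (6.1) there is $b=b(d)>1$ such that, for every polynomial $T(y)$ of degree at most $l$, $l\ge1$, the set
$$\Big\{y:\ |T(y)|\ge b^{-l}\max_{|z|\le\rho}|T(z)|\Big\}\tag{6.2}$$
has conditional probability at least $1/2$.

The sets (6.2) with $l\le l_0$ form a class of Vapnik–Chervonenkis dimension $v\le cl_0^{d-1}\le c\log N$. By the $\varepsilon$-net theorem [BEHW], a sample of at least $c(v+\log(1/\delta))$ independent points meets every set of probability at least $1/2$ in such a class, except with probability $\delta$. Take $\delta=N^{-2}$. If $A$ is large, Chernoff's inequality shows that a given cap contains this many points, except with probability $N^{-2}$. Hence, with probability at least $1-2/N$, the sample meets all sets (6.2) with $l\le l_0$ in all the caps. Assume this event.

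Let $P$ be a homogeneous polynomial of degree $m$ with $\max_S|P|=1$. Choose a cap in which this maximum is attained, so that $\max_{|y|\le\rho}|P(\zeta+y)|\ge1$. Bernstein's inequality and Euler's identity give $|\nabla P|\le2m$ on $S$. By iteration, the term of degree $i$ in the Taylor expansion of $P(\zeta+y)$ is at most $(2m\rho)^i/i!$ in modulus for $|y|\le\rho$.

Let $T$ be the Taylor polynomial of degree $l:=\lceil6bm\rho\rceil+2$. Then
$$|P(\zeta+y)-T(y)|\le(2b)^{-l}e^{4bm\rho}\le\tfrac14b^{-l},\qquad|y|\le\rho.$$
In particular, $\max|T|\ge3/4$.

If $m\le c_2N^{1/(d-1)}$ with a small $c_2=c_2(d)$, and $N$ is large, then $l\le l_0$. Some sample point therefore satisfies $|P(\zeta+y)|\ge\frac12b^{-l}$. Since $|\zeta+y|^m\le e^{m\rho}$, we obtain, with $C=C(d)$,
$$\eta_m(\Omega)\ge e^{-C(1+mh_N)},\qquad m\le c_2N^{1/(d-1)}.$$
So either $M>c_2N^{1/(d-1)}$, or $M/n\ge e^{-C(1+Mh_N)}$. In the second case,
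$$nh_N\le e^CMh_N\,e^{CMh_N}\le e^{(C+e^C)Mh_N}-1,$$
which gives $M\ge ch_N^{-1}\log(1+nh_N)$. $\square$

For $N=n^{d-1}$, Theorem 6.4 gives $M\asymp n\log\log n/(\log n)^{1/(d-1)}$, as stated in the introduction. It also shows that, for splines, the order (1.2) is attained with probability tending to one exactly when $N\ge cn^{d-1}\log n$ for some $c>0$.

## 7. Appendix

**A1. Proof of Lemma 2.2.** Consider
$$\mathcal Lf:=-\operatorname{div}\big(\nabla f-x(x\cdot\nabla f)\big).$$
The vector field in parentheses is tangent to $S$, so $\mathcal L$ is symmetric on polynomials in $L_2(B)$. If $f$ is homogeneous of degree $j$, then $\mathcal Lf=j(j+d)f-\Delta f$. It follows that $\mathcal L=j(j+d)$ on the range of $Q_j$. Thus
$$\|f\|_{(2i)}\asymp\|(1+\mathcal L)^if\|,\qquad i=0,1,\dots,$$
for polynomials $f$.

The right side is at most $c\|f\|_{H^{2i}(B)}$. Since $\mathcal L$ is elliptic in the open ball, interior regularity gives $\|f\|_{H^{2i}(\rho B)}\le c\|f\|_{(2i)}$. Both inequalities extend by density, and interpolation gives all $a\ge0$.

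On $I$, use the operator $g\mapsto-w^{-1}((1-t^2)wg')'$. Its eigenfunctions are the $U_j$, with the same eigenvalues $j(j+d)$. $\square$

**A2. Proof of Lemma 5.2.** We take $C_0>2k+2$. For any $u$ in the stated span, $u-U_\mu$ is even and orthogonal to polynomials of degree at most $k$. Moreover,
$$(t+\tau)_+^k=(t+\tau)^k-(-1)^k(-t-\tau)_+^k\quad\text{a.e.}$$
It is therefore enough to make $u-U_\mu$ orthogonal to $r_\nu:=(t-\nu/n)_+^k$ for $0\le\nu<n$. If $k$ is even, the even part of $r_0$ is $t^k/2$, and we omit $\nu=0$.

Put
$$\alpha:=\tfrac d2+k+1,\qquad\theta_\nu:=\arccos(\nu/n),\qquad v_j(\theta):=\sin^\alpha\theta\ p^\alpha_{j-k-1}(\cos\theta).$$
Apply the identity
$$\big((1-t^2)^{a+1/2}p_{j-1}^{a+1}\big)'=-\sqrt{j(j+2a)}\,(1-t^2)^{a-1/2}p_j^a$$
$k+1$ times, starting with $a=d/2$, and integrate by parts. For $j>k$ this gives
$$\hat r_\nu(j)=\gamma_j\sin^{\alpha-1}\theta_\nu\ v_j(\theta_\nu),\qquad|\gamma_j|\asymp j^{-k-1},\tag{7.1}$$
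with $\gamma_j$ independent of $\nu$.

From now on, $j$ runs over the even integers in $(L,2L)$. We claim that, for $C_0$ large and all real $b_\nu$,
$$\sum_j\Big(\sum_\nu b_\nu v_j(\theta_\nu)\Big)^2\ge cL\sum_\nu b_\nu^2.\tag{7.2}$$

Since $1/n\le\theta_\nu\le\pi/2$ and $j-k-1\ge L/2\ge n$, formula (2.2) gives
$$v_j(\theta_\nu)=\sqrt{\tfrac2\pi}\cos\big((j+\tfrac d2)\theta_\nu-\tfrac{\alpha\pi}2\big)+O\Big(\frac1{L\sin\theta_\nu}\Big).$$
As $\sin^2\theta_\nu\ge1/n$, the matrix of remainders has squared Hilbert–Schmidt norm at most $cn^2/L$.

For the main terms we use Ingham's argument [In]. With $j=2l$, write
$$\sum_\nu b_\nu\cos\big((j+\tfrac d2)\theta_\nu-\tfrac{\alpha\pi}2\big)=\sum_z a_ze^{\mathrm ilz},$$
where $z$ runs over the distinct points $\pm2\theta_\nu$ modulo $2\pi$. These points are $2/n$-separated. For $\nu\ge1$ we have $|a_z|=|b_\nu|/2$. The index $\nu=0$ occurs only for odd $k$. Its cosine is $\pm(-1)^l$, so it contributes the single point $z=\pi$, with $|a_z|=|b_0|$.

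Insert the weights $(1-|4l/L-3|)_+\le1$, which vanish unless $L<2l<2L$. Their Fourier sum is a modulated Fejér kernel. It equals $L/4$ at $0$, and its modulus is at most $c/(Lt^2)$ for $0<|t|\le\pi$. Expanding the square and using the separation, we find
$$\sum_{L<2l<2L}\Big|\sum_za_ze^{\mathrm ilz}\Big|^2\ge\Big(\frac L4-\frac{cn^2}L\Big)\sum_z|a_z|^2.$$
Together with the bound on the remainders, this proves (7.2) for large $C_0$.

By (7.2), the map $(y_j)\mapsto\big(\sum_jy_jv_j(\theta_\nu)\big)_\nu$ has a right inverse of norm at most $cL^{-1/2}$. By (2.1), $|v_\mu(\theta_\nu)|\le c$. Hence the system
$$\sum_jy_jv_j(\theta_\nu)=\gamma_\mu v_\mu(\theta_\nu)$$
has a solution with $\sum_jy_j^2\le c(n/L)\mu^{-2k-2}$. By (7.1), the polynomial $u:=\sum_j(y_j/\gamma_j)U_j$ has the required properties. $\square$
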